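# Two Bits of Private State: Client Memory in Locally Private Frequency Estimation for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal frequency estimation, each of $n$ users holds a bit that changes at most $k$ times in $d$ periods, and a server tracks the number of ones under $\varepsilon$-local differential privacy. For $\varepsilon\le1$, Ohrimenko, Wirth and Wu achieve error $O(\varepsilon^{-1}\log d\,\sqrt{kn\log(d/\beta)})$ with failure probability $\beta$. Their client pre-computes and stores $k$ correlated noise bits. We ask how much private state the $\sqrt k$ rate requires. We consider $\varepsilon\le1$ and protocols without server feedback, and we do not charge for the clock or for values that a client has already published.

For inputs fixed in advance, **two bits** suffice for the same error. **One bit** does not: when $d\ge k^4$, every one-bit protocol has error $\Omega(\min\{n,\,k\sqrt n/\varepsilon\})$.

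For inputs that may depend on earlier reports, we achieve the same error with $O(\log d)$ bits. We come within polylogarithmic factors of it with $O(\log\log(nd/\beta))$ bits. Here no constant amount of memory suffices: clients with $S$ states have error $\Omega(S^{-1}\min\{n,\,d^{1/(64S)}\sqrt n/\varepsilon\})$, even for $k=1$.

The main new tool is a one-bit randomizer, *Toggle*. It attains square-root composition under pure privacy, and each of its reports is unbiased given the entire past.

**Keywords:** local differential privacy, longitudinal data, space complexity, adaptive inputs

## 1 Introduction

Under local differential privacy (LDP), a device that reports for months must protect its whole history with a single privacy budget. Erlingsson et al. [13] showed that this is feasible when the history has at most $k$ changes, with error linear in $k$. Ohrimenko, Wirth and Wu [20] reduced the dependence to $\sqrt k$, which is optimal up to logarithmic factors [21].

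Their randomizer, *FutureRand*, draws correlated noise for all $k$ changes before any data arrive. The client keeps this noise secret and counts the changes it has seen. Lazy sampling reduces the storage, but still leaves counters of $\Theta(\log k)$ bits.

The analysis also assumes that future data are independent of past reports. This can fail when, for example, a service reacts to a user's reports and the user reacts to the service.

> **Research Question:** How much must a client remember to achieve error proportional to $\sqrt k$? Does the answer change when the data depend on earlier reports?

**Our Contributions.** The table lists errors in units of $\sqrt n/\varepsilon$. It assumes $\varepsilon\le1$, $\varepsilon^2n\ge d$, failure probability $1/10$, and no server feedback. Upper bounds omit factors polylogarithmic in $n$ and $d$. Memory means private state, as in Definition 2.1.

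| Inputs | Memory | Upper bound | Lower bound |
|---|---|---|---|
| oblivious | 0 bits | $\sqrt d$ (sampling) | $\sqrt d$ (Thm 6.1) |
| oblivious | 1 bit | $k$ [20, §4.2] | $\min\{k,d^{1/4}\}$ (Thm 6.1) |
| oblivious | 2 bits | $\sqrt k$ (Thm 4.1) | $\sqrt k$ [21] |
| adaptive | $S$ states | | $d^{1/(64S)}/S$ (Thm 6.2) |
| adaptive | $O(\log\log(nd))$ bits | $\sqrt k$ (Thm 4.2) | $\sqrt k$ [21] |

Suppose in addition that $n\le d^{O(1)}$. The memory needed for error $\varepsilon^{-1}\sqrt{kn}\,\log^{O(1)}d$ is then:

- exactly **two bits** for oblivious inputs, when $\log^{\omega(1)}d\le k\le d^{1/4}$;
- $\Theta(\log\log d)$ **bits** for adaptive inputs, when $k\le2^{\sqrt{\log d}}$.

With $O(\log d)$ bits, the bound of [20] extends to adaptive inputs with no loss (Theorem 4.1). The protocol of [20] itself has error $\Omega(n)$ on such inputs.

The lower bounds allow arbitrary messages and arbitrary, possibly biased, estimators. We do not determine the exact logarithmic factors, or the optimal one-bit error for $k>d^{1/4}$.

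**Organization.** Sections 2 and 3 give the model and tools. Section 4 presents the protocols and Section 5 their randomizer. Section 6 proves the lower bounds, and Section 7 discusses related works. The appendix contains the small-memory adaptive protocol.

## 2 Problem Definition

Throughout, $0<\varepsilon\le1$, $1\le k\le d$, $d$ is a power of two, and $\log$ has base two. User $u\in[n]$ holds $x_u\in\{0,1\}^d$, with $x_u[0]=0$. An input $x$ is *valid* if $x[t]\ne x[t-1]$ for at most $k$ periods $t$. After period $t$, the server uses the reports so far to output an estimate $\hat a[t]$ of $a[t]=\sum_ux_u[t]$.

**Definition 2.1 (Client).** A client with $S$ states first draws a report $y_0$ and a state $\sigma_0\in[S]$, independently of its data. In period $t$ it draws $(y_t,\sigma_t)$ from a distribution determined by
$$u,\quad t,\quad y_0,\dots,y_{t-1},\quad \sigma_{t-1},\quad x_u[t],$$
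and sends $y_t$. Reports lie in arbitrary finite sets, and clients use independent randomness. A $b$-bit client has $2^b$ states.

Free access to earlier reports strengthens the lower bounds. Our two-bit client rereads only one index in $\{0,\dots,\log d\}$, which it announces at time $0$. Our adaptive clients reread nothing.

**Definition 2.2 (Privacy).** A protocol is $\varepsilon$-LDP if every client satisfies $\Pr[y\mid x]\le e^\varepsilon\Pr[y\mid x']$ for all valid $x,x'$ and all report sequences $y$.

This pointwise guarantee also protects adaptively chosen inputs [6]. Adaptivity affects only accuracy.

**Definition 2.3 (Accuracy).** A protocol is $(\alpha,\beta)$-accurate for *oblivious inputs* if
$$\Pr\Big[\max_t|\hat a[t]-a[t]|>\alpha\Big]\le\beta$$
for all fixed valid inputs. It is $(\alpha,\beta)$-accurate for *adaptive inputs* if this holds for every *environment*. An environment chooses the values of each period as a randomized function of all earlier values and reports, subject to validity. It does not see private states.

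## 3 Preliminaries

We use the dyadic partial sums of [5, 10], truncated at height $H=\lceil\log(d/k)\rceil$. For $0\le h\le H$ and each $t\in[d]$ divisible by $2^h$, let
$$v_h[t]=x[t]-x[t-2^h]\quad(h<H),\qquad v_H[t]=x[t].$$

**Observation 3.1.** On a valid input, each level $h$ has at most $k$ nonzero entries. Moreover, $x[t]=\sum_{(h,t')\in\mathcal C(t)}v_h[t']$ for a fixed set $\mathcal C(t)$ with at most one pair per level and all $t'\le t$.

Indeed, nonzero entries of a level below $H$ require distinct changes, and level $H$ has at most $k$ entries. The identity follows by telescoping along the times $2^h\lfloor t/2^h\rfloor$.

Write $\ell=\ln(2d/\beta)$.

**Fact 3.2 (Freedman [14]).** Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $V$. Then their sum exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+2bz/3))$. In particular, the sum is $O(\sqrt{V\ell}+b\ell)$ except with probability $\beta/(4d)$.

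**Fact 3.3 (Jogdeo and Samuels [17]).** If a sum of independent Bernoulli variables has integer mean $j$, then it is at least $j$ with probability at least $1/2$.

## 4 Framework

**Theorem 4.1.** For $\varepsilon\le1$, there are $\varepsilon$-LDP protocols that are $(\alpha,\beta)$-accurate with
$$\alpha=O\left(\frac{\log(2d/k)}{\varepsilon}\sqrt{kn\ln\frac{2d}{\beta}}\right)$$

1. for oblivious inputs, with two-bit clients;
2. for adaptive inputs, with $(\lceil\log(d/k)\rceil+1)$-bit clients.

**Theorem 4.2.** For $\varepsilon\le1$, there is an $\varepsilon$-LDP protocol whose clients have $O(\log(2d)\log(2n/\beta))$ states, and which is $(\alpha,\beta)$-accurate for adaptive inputs with
$$\alpha=O\left(\frac{\log^{3/2}(2d)\,\log(2n/\beta)}{\varepsilon}\sqrt{kn\ln\frac{2d}{\beta}}\right).$$

Theorem 4.2 is proved in the appendix. Theorem 4.1 rests on the following randomizer, which is constructed in Section 5.

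**Theorem 4.3 (Toggle).** Let $K\ge1$ be an integer, $q=1/(K+2)$ and $\theta=\tanh(\varepsilon/4)$. There is an online randomizer with one bit of state, and with inputs and outputs in $\{-1,0,1\}$, that has three properties.

- **Property I.** It is $\varepsilon$-differentially private on sequences of any fixed length with at most $K$ nonzero entries.
- **Property II.** Given any past and any state, its output on input $v$ has mean $q\theta v$.
- **Property III.** Given any past and any state, its output is nonzero with probability at most $3q$.

If $y$ is the output, then $y/(q\theta)$ is a conditionally unbiased estimate of $v$. It has second moment $O(K/\varepsilon^2)$ and magnitude $O(K/\varepsilon)$.

### 4.1 Client Side

**Oblivious Inputs.** As in [13, 20], the client announces a uniformly random level $h\in\{0,\dots,H\}$. It passes the entries $v_h[t]$ to Toggle with $K=k$ and reports the outputs. One bit holds the value of $x$ at the last multiple of $2^h$. The other is the state of Toggle.

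**Adaptive Inputs.** An announced level is unsafe here. The environment can set $x_u[1]=1$ exactly for the users whose level is not $0$, and the estimate of $a[1]$ ignores all of them. This attack also applies to [13, 20].

The adaptive client therefore passes the entries of all levels to a single copy of Toggle with $K=k(H+1)$. It stores one boundary value for each level below $H$, and the state of Toggle.

**Privacy Guarantee.** Both clients are $\varepsilon$-private by Observation 3.1 and Property I.

### 4.2 Server Side

The server adds the reports belonging to $\mathcal C(t)$ and divides by $q\theta$. In the oblivious protocol it also multiplies by $H+1$. It then clips the result to $[0,n]$.

**Utility Guarantee.** *Proof of Theorem 4.1.* We may assume $k\ell\le n$, since otherwise clipping already gives the bound.

In the oblivious protocol, user $u$ contributes an independent variable with mean $x_u[t]$. Its second moment is $O((H+1)^2k/\varepsilon^2)$ and its magnitude is $O((H+1)k/\varepsilon)$.

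In the adaptive protocol, expose the calls to Toggle one at a time. By Property II, the error at time $t$ before clipping is a sum of at most $n(H+1)$ martingale differences. Each has conditional variance $O((H+1)k/\varepsilon^2)$ and magnitude $O((H+1)k/\varepsilon)$.

In both cases, Fact 3.2 and a union bound over $t$ give error
$$O\big(\varepsilon^{-1}(H+1)(\sqrt{kn\ell}+k\ell)\big).$$
The first term dominates. ∎

## 5 Randomizer

### 5.1 Overview

Conditional unbiasedness might seem to force linear composition, and for binary outputs it does. Suppose each output lies in $\{\pm1\}$ and has conditional mean $cv$. Then $K$ nonzero inputs can produce a likelihood ratio of $((1+c)/(1-c))^K$, so $c\le\varepsilon/(2K)$.

A third symbol gives two ways to create the same bias. We can make the output $v$ more likely, or make the output $-v$ less likely. The first can make the likelihood ratio jump up, and the second can make it jump down. Toggle uses its bit to make these jumps cancel. The remaining loss comes from zero outputs and is $O(\varepsilon/K)$ per nonzero input.

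> **Algorithm 1: Toggle.** Draw $\sigma\in\{\pm1\}$ uniformly. On each input $v$:
>
> 1. If $v=0$, output $1$ and $-1$ with probability $q$ each, and $0$ otherwise.
> 2. If $v\ne0$, output $\sigma v$ with probability $q(1+\sigma\theta)$, output $-\sigma v$ with probability $q$, and output $0$ otherwise. If the output is $\sigma v$, redraw $\sigma$ uniformly.

### 5.2 Analysis

*Proof of Theorem 4.3.* Property III is immediate. For Property II, the mean output is $\sigma v\cdot q\sigma\theta=q\theta v$.

For Property I, let $Q(\pm1)=q$ and $Q(0)=Kq$, and extend $Q$ to sequences as a product. For every state $\sigma$, input $v$ and output $y$,
$$\sum_{\sigma'}\Pr[y,\sigma'\mid\sigma,v]\,(1+\theta\sigma')=Q(y)(1+\theta\sigma)\cdot\begin{cases}1-\sigma\theta/K&\text{if }v\ne0,\ y=0,\\1&\text{otherwise.}\end{cases}\tag{1}$$
If $y=\sigma v\ne0$, the new state is uniform and both sides equal $q(1+\sigma\theta)$. In all other cases the state is unchanged, and (1) restates the output probabilities.

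Fix a $K$-sparse input and an output sequence $y$. Let
$$\Phi_t=\frac{1}{Q(y_{\le t})}\sum_\sigma\Pr[y_{\le t},\,\sigma_t=\sigma]\,(1+\theta\sigma).$$
Then $\Phi_0=1$, and (1) gives $(1-\theta/K)^K\le\Phi_t\le(1+\theta/K)^K$. Consequently,
$$\frac{(1-\theta/K)^K}{1+\theta}\le\frac{\Pr[y]}{Q(y)}\le\frac{(1+\theta/K)^K}{1-\theta}.$$
The logarithm of the ratio of the two bounds is
$$2\operatorname{artanh}\theta+2K\operatorname{artanh}(\theta/K)\le4\operatorname{artanh}\theta=\varepsilon,$$
by convexity of $\operatorname{artanh}$ on $[0,1)$. ∎

## 6 Lower Bounds

Both theorems concern $\varepsilon$-LDP protocols with $\varepsilon\le1$ and clients as in Definition 2.1.

**Theorem 6.1.** Suppose a protocol is $(\alpha,1/10)$-accurate for oblivious inputs. If its clients have two states, then
$$\alpha=\Omega\left(\min\left\{n,\ \min\{k,d^{1/4}\}\,\frac{\sqrt n}{\varepsilon}\right\}\right).$$
If they have one state, then $\alpha=\Omega(\min\{n,\sqrt{dn}/\varepsilon\})$.

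**Theorem 6.2.** Suppose a protocol with $S$-state clients is $(\alpha,1/10)$-accurate for adaptive inputs, for some $k\ge1$. Then
$$\alpha=\Omega\left(\frac1S\min\left\{n,\ d^{1/(64S)}\,\frac{\sqrt n}{\varepsilon}\right\}\right).$$
This holds even if each user's data depend only on that user's own reports.

### 6.1 Reduction to Likelihood Ratios

Let $Q_u$ be the law of user $u$'s reports on the all-zero input $\mathbf 0$. Expectations are under $Q_u$, and $\mathcal F_t$ is generated by $y_{\le t}$. For a valid $x$, define
$$M_t(x)=\frac{\Pr[y_{\le t}\mid x]}{Q_u(y_{\le t})},\qquad\Delta M_t(x)=M_t(x)-M_{t-1}(x).$$
This is a martingale with $M_0(x)=1$. By privacy, $M_t(x)/M_t(x')\le e^\varepsilon$ for valid $x,x'$, so $|M_t(x)-1|\le2\varepsilon$.

Accuracy forces $\alpha\ge1/2$. Otherwise, changing one user would raise $\Pr[\hat a[1]>\alpha]$ from at most $0.1$ to at least $0.9$, which violates privacy. Hence $j=\lfloor2\alpha\rfloor+1$ satisfies $j\le4\alpha$, and it suffices to bound $j$ from below. We may assume $j\le n$.

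**Lemma 6.3.** Consider two experiments to which the accuracy guarantee applies, each with independent users. In the first, the inputs are fixed and $a[t]=0$. In the second, $a[t]$ has mean $j$. Let $G_u$ and $G'_u$ be the respective densities of user $u$'s reports up to time $t$, relative to $Q_u$. Then
$$\sum_u\mathbb E(G'_u-G_u)^2\ge1/16.$$

*Proof.* The event $\hat a[t]>\alpha$ has probability at most $0.1$ in the first experiment. By Fact 3.3, it has probability at least $0.4$ in the second. Pinsker's inequality shows that the KL divergence is at least $0.18$.

This divergence is additive over users. Bounding each term by the $\chi^2$ divergence and using $G_u\ge1/e$ shows that it is at most $e\sum_u\mathbb E(G'_u-G_u)^2$. ∎

For example, take $t=1$ and let each user hold $1$ with probability $j/n$. The lemma gives the standard bound
$$\alpha=\Omega(\min\{n,\sqrt n/\varepsilon\}).\tag{2}$$

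**Clients with One State.** Let $x^g$ be the input that is $0$ through period $g$ and $1$ afterwards. With one state, $M_t(x)/M_{t-1}(x)$ depends on $x$ only through $x[t]$. Therefore
$$\sum_t\mathbb E\big(M_t(x^{t-1})-1\big)^2\le e^2\sum_t\mathbb E\,\Delta M_t(x^0)^2\le4e^2\varepsilon^2.$$
Choose the $t$ whose term is smallest when summed over users. Compare the all-zero inputs with the experiment in which each user holds $x^{t-1}$ with probability $j/n$. Lemma 6.3 gives $j^2\varepsilon^2/(nd)=\Omega(1)$, which is the second claim of Theorem 6.1.

### 6.2 Clients with One Bit

**Overview.** With two states, the posterior distribution of the state is a single number. If the client uses this number to notice that a run of ones has ended, then a long run of zeros erases what the number says about the past. The privacy losses of well-separated runs then add up, so a typical run can afford only $O(\varepsilon/k)$.

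Replace $k$ by $\min\{k,\lfloor d^{1/4}\rfloor\}$ and keep only the first $k^4$ periods. By (2), we may assume $k\ge14$. Thus $d=k^4$ in this subsection.

Split time into $k^2$ *blocks* of length $k^2$. A *pulse* is the indicator vector of a possibly empty initial segment of a block. Let $z^t$ be the pulse whose last one is at $t$, and let $w^t$ be $z^t$ with that one removed.

**Lemma 6.4.** Every two-state client satisfies
$$\sum_{t\le d}\mathbb E\big(M_t(z^t)-M_t(w^t)\big)^2=O(\varepsilon^2k^2).$$

*Proof of Theorem 6.1.* By Lemma 6.4, the terms for some $t$ sum over users to $O(n\varepsilon^2/k^2)$. In the first experiment, all users hold $w^t$. In the second, each holds $z^t$ instead with probability $j/n$. Lemma 6.3 gives $j^2\varepsilon^2/(nk^2)=\Omega(1)$. ∎

To prove Lemma 6.4, write $\xi_t=\Delta M_t(w^t)$. For a pulse $g$ supported in $[1,t]$, define its *imprint*
$$\mu_t(g)=\max\left|\frac{M_d(g+x)}{M_t(g)\,M_d(x)}-1\right|.\tag{3}$$
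The maximum is over all possible continuations of $y_{\le t}$, and all inputs $x$ that vanish on $[1,t]$ and have at most $k-2$ changes. The imprint is $\mathcal F_t$-measurable, and $\mu_d(g)=0$. Since $g+x$ is valid, privacy gives $\mu_t(g)\le e^{2\varepsilon}-1\le7\varepsilon$.

**Lemma 6.5 (Forgetting).** Fix reports up to time $t_0$ and a pulse $g$ supported in $[1,t_0]$. Let $r\ge t_0$ be the first time at which $\mu_r(g)\le7\varepsilon/k$. Then
$$\mathbb E\Big[\sum_{t_0<t\le r}\xi_t^2\ \Big|\ \mathcal F_{t_0}\Big]=O(\varepsilon^2\log k).$$

*Proof.* Let $p_t(x)=\Pr[\sigma_t=1\mid x,y_{\le t}]$ and $\delta_t(x)=p_t(x)-p_t(\mathbf 0)$. For a given future input, the probability of given future reports is an affine function $F$ of $p_t$. The ratio in (3) equals $F(p_t(g))/F(p_t(\mathbf 0))$.

Hence there are quantities $A_{t-1}$ and $\Gamma_t$ such that every pulse $g'$ supported in $[1,t-1]$ satisfies
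$$\mu_{t-1}(g')=A_{t-1}|\delta_{t-1}(g')|,\qquad\Delta M_t(g')=M_{t-1}(g')\,\delta_{t-1}(g')\,\Gamma_t.$$
For $t>t_0$, apply these identities to both $g$ and $w^t$. This gives
$$\mu_{t-1}(g)\,|\xi_t|=\frac{M_{t-1}(w^t)}{M_{t-1}(g)}\,\mu_{t-1}(w^t)\,|\Delta M_t(g)|\le7e\varepsilon\,|\Delta M_t(g)|.\tag{4}$$

Let $\tau_i\ge t_0$ be the first time at which the imprint of $g$ is at most $7\varepsilon2^{-i}$. Then $\tau_0=t_0$. Taking $x=\mathbf 0$ in (3) gives
$$|M_d(g)-M_{\tau_i}(g)|\le7e\varepsilon2^{-i}.$$
By orthogonality of martingale increments,
$$\mathbb E\Big[\sum_{t>\tau_i}\Delta M_t(g)^2\ \Big|\ \mathcal F_{\tau_i}\Big]=O(\varepsilon^24^{-i}).$$
For $\tau_i<t\le\tau_{i+1}$, inequality (4) gives $|\xi_t|\le e\,2^{i+1}|\Delta M_t(g)|$. Each such phase therefore contributes $O(\varepsilon^2)$. Finally, $r\le\tau_{\lceil\log k\rceil}$. ∎

*Proof of Lemma 6.4.* The inputs $z^t$ and $w^t$ agree before $t$, so
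$$M_t(z^t)-M_t(w^t)=\Delta M_t(z^t)-\xi_t.$$
Within a block, the terms $\Delta M_t(z^t)$ are increments of a single martingale, that of the pulse filling the block. Their second moments sum to at most $4\varepsilon^2$ per block. It remains to show $\sum_t\mathbb E\xi_t^2=O(\varepsilon^2k^2)$.

*Episodes.* Fix a threshold $\lambda\ge96\varepsilon/k$ and set $b_0=0$. For $i=1,2,\dots$, define:

- $t_i$, the first $t>b_{i-1}$ at which $|M_t(g)-1|>\lambda$ for some $g\in\{z^t,w^t\}$;
- $g_i$, such a pulse, with ties broken by a fixed rule;
- $r_i\ge t_i$, the first time at which $\mu_{r_i}(g_i)\le7\varepsilon/k$;
- $b_i$, the end of the block containing $r_i$.

Let $J$ be the number of *episodes* $[t_i,b_i]$ obtained. Outside the episodes, $|\xi_t|\le2\lambda$. This is because $M_{t-1}(w^t)$ equals $1$ when $t$ starts a block, and equals $M_{t-1}(z^{t-1})$ otherwise.

*Counting episodes.* Fix the entire report sequence, and put $\gamma_i=\ln M_{r_i}(g_i)$. Let $I$ be a set of at most $k/2$ episodes. The input $x=\sum_{i\in I}g_i$ is valid, so $|\ln M_d(x)|\le\varepsilon$.

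Remove the pulses from $x$ in chronological order. When $g_i$ is removed, the remaining pulses vanish on $[1,r_i]$ and have at most $k-2$ changes. By (3) at time $r_i$, the removal lowers $\ln M_d$ by $\gamma_i$, up to an error of at most $14\varepsilon/k$. Thus
$$\Big|\sum_{i\in I}\gamma_i\Big|\le8\varepsilon.$$

Partition the episodes into at most $2+3J/k$ such sets, with $\gamma_i$ of constant sign on each. Since $|M-1|\le2|\ln M|$ for $0<M\le e$,
$$\sum_{i\le J}|M_{r_i}(g_i)-1|\le32\varepsilon+48\varepsilon J/k.$$
By optional stopping and Jensen's inequality, the $i$th term has conditional expectation at least $\lambda$ given $\mathcal F_{t_i}$. Therefore $\lambda\,\mathbb EJ\le32\varepsilon+48\varepsilon\,\mathbb EJ/k$, and so
$$\mathbb EJ\le64\varepsilon/\lambda.$$

*Summing over thresholds.* Episode $i$ contains at most $k^2$ periods outside $(t_i,r_i]$. With Lemma 6.5, this gives
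$$\sum_t\mathbb E\big[\xi_t^2\,\mathbb 1\{2\lambda<|\xi_t|\le4\lambda\}\big]\le\mathbb EJ\cdot O(\lambda^2k^2+\varepsilon^2\log k)=O\Big(\varepsilon\lambda k^2+\frac{\varepsilon^3\log k}{\lambda}\Big).$$
Since $|\xi_t|\le4\varepsilon$, we need only the thresholds $\lambda=2^i\cdot96\varepsilon/k$ with $i\ge0$ and $\lambda<2\varepsilon$. Their contributions sum to $O(\varepsilon^2k^2+\varepsilon^2k\log k)$. The terms with $|\xi_t|\le192\varepsilon/k$ contribute $O(d\varepsilon^2/k^2)=O(\varepsilon^2k^2)$. ∎

### 6.3 Adaptive Inputs

**Overview.** The environment can change a user's value precisely when the client is unlikely to mention that change later. So almost every client must be ready to mention a change after a delay of any order of magnitude. Widely different delays need independent directions in the space of state distributions, which has dimension at most $S$.

*Proof of Theorem 6.2.* Let $m=4S$ and $R=\lfloor d^{1/(32S)}\rfloor$. If $R<40S$, then $d^{1/(64S)}\le\sqrt{40S}$ and (2) suffices. Assume $R\ge40S$.

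Choose $u$ uniformly, draw its reports from $Q_u$, and include $u$ in $\mathcal F_0$. Recall that $x^g$ switches to $1$ just after period $g$. The process
$$N^g_t=\frac{M_t(x^g)-1}{2\varepsilon}$$
is a martingale in $[-1,1]$ that vanishes for $t\le g$.

At *scale* $i\in\{0,\dots,m\}$, split $[0,R^{8m})$ into half-open *windows* of length $R^{8i}$. For $i\ge1$, split each window into $R$ equal *parts*, and each part into $R^3$ equal *cells*. A cell then consists of $R^4$ windows of scale $i-1$. The left endpoints of cells are called *marks*.

For a mark $g$ of a given scale, let $b$ and $b'$ be the right endpoints of its window and its part. Put
$$Z^g=(N^g_b-N^g_{b'})^2.$$
Say that the client is *deaf at $g$* if $\mathbb E[Z^g\mid\mathcal F_g]<1/R$.

**Step 1: Accuracy limits deafness.** Fix a window with right endpoint $b$. Take marks $g_1,\dots,g_R$ at the same position in its $R$ parts. Let $D_\nu$ indicate deafness at $g_\nu$, and let $f=R^{-1}\sum_\nu\mathbb ED_\nu$. We claim that
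$$f\le\max\left\{\frac jn,\ \frac{16\varepsilon j}{\sqrt{nR}}\right\}.\tag{5}$$

Suppose $\rho=j/(fn)\le1$. For each user independently, the environment picks $\nu$ uniformly. If the client is deaf at $g_\nu$, the environment switches its value to $1$ just after $g_\nu$ with probability $\rho$. Then $a[b]$ has mean $j$. The user's reports have density $1+2\varepsilon\rho W$, where
$$W=\frac1R\sum_\nu D_\nu N^{g_\nu}_{b'_\nu}+\frac1R\sum_\nu D_\nu\big(N^{g_\nu}_b-N^{g_\nu}_{b'_\nu}\big)$$
and $b'_\nu$ is the right endpoint of part $\nu$.

The summands in the first average are bounded by $1$. They are orthogonal, being martingale increments over disjoint intervals. So the first average has second moment at most $1/R$. The same bound holds for the second average, by convexity and deafness. Hence $\mathbb EW^2\le4/R$.

Lemma 6.3, applied against the all-zero inputs, gives $16n\varepsilon^2\rho^2/R\ge1/16$. This proves (5).

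**Step 2: A change is pending at each scale.** Choose an independent uniform time $\tau\in[0,R^{8m})$. Let $b_i$ be the right endpoint of its window at scale $i$. Call scale $i\ge1$ *occupied* if some $g\le\tau$ satisfies
$$\mathbb E\big[(N^g_{b_i}-N^g_\tau)^2\mid\mathcal F_\tau\big]\ge\frac1{2R},\qquad\mathbb E\big[(N^g_{b_{i-1}}-N^g_\tau)^2\mid\mathcal F_\tau\big]\le\frac1{R^3}.\tag{6}$$
Let $g^*$ be the mark of the scale-$i$ cell containing $\tau$, and let $f_i$ be the probability of deafness at $g^*$. We show that scale $i$ is unoccupied with probability at most $f_i+5/R$.

Within one part, define
$$Y_t=\max_g\mathbb E[Z^g\mid\mathcal F_t],$$
where $g$ ranges over the marks of that part with $g\le t$. This is a submartingale in $[0,1]$, so
$$\mathbb E(Y_t-Y_g)^2\le\mathbb EY_t^2-\mathbb EY_g^2\qquad(g\le t).$$
Telescoping over the $R^3$ cells gives $\mathbb E(Y_\tau-Y_{g^*})^2\le R^{-3}$.

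If the client is not deaf at $g^*$, then $Y_{g^*}\ge1/R$. By Markov's inequality, $Y_\tau\ge1/(2R)$ except with probability $f_i+4/R$. In that case the mark attaining $Y_\tau$ satisfies the first inequality in (6), by orthogonality of increments.

A part has $R^3$ marks and contains $R^7$ windows of scale $i-1$. For each mark $g$, the increments of $N^g$ over these windows have total second moment at most $1$. So the second expression in (6), summed over all marks of the part, has expectation at most $R^{-4}$. Except with probability $1/R$, every mark of the part satisfies the second inequality.

**Step 3: Some scale is always unoccupied.** Fix $u$, $\tau$ and $y_{\le\tau}$. All inputs $x^g$ with $g\le\tau$ agree after $\tau$. The process $(M_t(x^g))_{t\ge\tau}$ is therefore a fixed linear function of the vector
$$\big(\Pr[y_{\le\tau},\,\sigma_\tau=\sigma\mid x^g]\big)_{\sigma\in[S]}.$$
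Hence the martingales $(N^g_t-N^g_\tau)_{\tau\le t\le b_m}$ span a space of dimension at most $S$.

On this space, consider the quadratic forms $A_i(X)=\mathbb E[X_{b_i}^2\mid\mathcal F_\tau]$. They are nondecreasing in $i$, and $A_m$ is positive definite. Work in a basis in which $A_m$ is the identity, and set $B_i=A_i+R^{-3}A_m$.

If scale $i$ is occupied, its martingale $X$ from (6) has $A_m(X)\le1$. Thus
$$\frac{B_i(X)}{B_{i-1}(X)}\ge\frac{R^2}{4}\ge R.$$
Since $B_{i-1}\preceq B_i$, it follows that $\det B_i\ge R\det B_{i-1}$. However,
$$\frac{\det B_m}{\det B_0}\le(1+R^3)^S<R^{4S}=R^m.$$
So the $m$ scales cannot all be occupied.

**Putting Together.** Steps 2 and 3 give $\sum_{i=1}^m(f_i+5/R)\ge1$. Since $5m/R\le1/2$, some $f_i$ is at least $1/(8S)$. Each $f_i$ is an average of the quantities bounded in (5). Therefore
$$j=\Omega\big(S^{-1}\min\{n,\sqrt{nR}/\varepsilon\}\big),$$
which proves the theorem. ∎

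## 7 Related Works

**Local Model.** The closest work is [20]. We take the problem from it and from [13], and our oblivious protocol uses their level sampling with a different randomizer. FutureRand builds on the composed randomizer of Bun, Nelson and Stemmer [4]. Zhou et al. [21] treat the offline problem for sparse vectors and prove the $\sqrt k$ lower bound. Joseph et al. [18] bound changes in an underlying distribution instead of changes in each user's data. We know of no earlier lower bound on client memory for this problem.

**Central Model.** Tree aggregation is due to Dwork et al. [10] and Chan et al. [5], and was recently proved optimal for continual counting [2, 15]. Dvijotham et al. [9] generate correlated noise in small space. Space lower bounds for private algorithms appear in [7], under cryptographic assumptions, and unconditionally in [12]. These results concern a curator's memory.

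**Adaptive Inputs.** Jain et al. [16] and Denisov et al. [6] study adaptive streams in the central model. Bun, Gaboardi and Wagaman [3] separate oblivious from adaptive streams there, using a specially designed problem and no memory restriction. Kaplan et al. [19] give a memory separation for non-private streaming. Our separation concerns counting in the local model, against an environment that sees reports.

**Techniques.** Toggle was suggested by the Azéma martingales [11], which stay bounded on finite time intervals by jumping inward. Lemma 6.3 is Le Cam's two-point method, used for local privacy in [8]. The determinant argument in Section 6.3 adapts the elliptical potential argument from linear bandits [1]. The appendix rounds a vector to a signed coordinate vector, as in Maurey's empirical method.

## A Appendix: Proof of Theorem 4.2

The client follows one secret level at a time. Secrecy alone is insufficient, because the reports leak information about the level. The client therefore also carries a signed weight. It updates the weight so that every level has expected weight exactly one, given everything the environment has seen.

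### A.1 Client Side

We use all $L=1+\log d$ dyadic levels. Set
$$\kappa=\lceil\log(8n/\beta)\rceil,\qquad\eta=\frac{\varepsilon}{8\kappa L},\qquad R_c=L\Big(1+\frac c\kappa\Big).$$
The state has three components:

- a counter $c\in\{0,\dots,\kappa\}$;
- an anchor bit $b$;
- a vector $\mathbf w=\pm R_c\mathbf e_h\in\mathbb R^L$, whose nonzero coordinate $h\in\{0,\dots,L-1\}$ is the *current level*.

There are $4L(\kappa+1)$ states. Initially $c=b=0$ and $\mathbf w=L\mathbf e_h$ for a uniform $h$. Write $\mathbf 1$ for the all-ones vector.

> **Algorithm 2: Period $t$, with current level $h$.**
>
> 1. Set $v=x[t]-b$ if $2^h$ divides $t$, and $v=0$ otherwise.
> 2. With probability $1-1/k$, stay silent. Otherwise, send a sign $y_i$ for each level $i$ such that $2^i$ divides $t$. The signs are independent and uniform, except that $y_h$ has mean $\eta w_hv$ if $c<\kappa$.
> 3. If signs were sent, $v\ne0$ and $c<\kappa$, let $\Lambda=1+\eta w_hvy_h$. Replace $\mathbf w$ by a random element of $\{\pm R_{c+1}\mathbf e_i\}_i$ with mean $\mathbf 1+(\mathbf w-\mathbf 1)/\Lambda$, and increment $c$.
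> 4. If $2^h$ divides $t$, for the level $h$ held at the start of the period, set $b=x[t]$.

Put $\Lambda=1$ when step 3 does not apply. Since $|w_h|\le2L$, we have $|\Lambda-1|\le\varepsilon/(4\kappa)$, and hence $|1/\Lambda-1|\le1/(3\kappa)$. The mean required in step 3 satisfies
$$\|\mathbf w+(1/\Lambda-1)(\mathbf w-\mathbf 1)\|_1\le R_c+\frac{3L}{3\kappa}=R_{c+1}.$$
It is therefore a convex combination of the allowed vectors, and the step is well defined.

**Privacy Guarantee.** Let $Q$ be the law of the reports when all signs are uniform. For a fixed input and report sequence, $\Pr[y\mid x]/Q(y)$ is an average of $\prod_t\Lambda_t$ over state trajectories. At most $\kappa$ factors differ from $1$. The privacy loss is thus at most
$$\kappa\ln\frac{1+\varepsilon/(4\kappa)}{1-\varepsilon/(4\kappa)}\le\varepsilon.$$

**Lemma A.1.** Condition on all values up to period $t$ and all reports before period $t$. Then the users' state histories up to the start of period $t$ are independent. Each user's weight vector $\mathbf w[t]$ at that moment has mean $\mathbf 1$.

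*Proof.* The joint probability is a product of one factor per client and factors from the environment. The environment's factors involve no private state. This gives independence, and shows that the choice of new values does not alter the posteriors.

Initially $\mathbb E\mathbf w=\mathbf 1$. Observing a report multiplies the posterior probability of each previous state by its value of $\Lambda$, up to normalization. Given that state and report, the new vector satisfies
$$\Lambda\,\mathbb E[\mathbf w'-\mathbf 1]=\mathbf w-\mathbf 1.$$
Averaging over the previous posterior completes the induction. ∎

### A.2 Server Side

Decompose $[1,t]$ into dyadic intervals of distinct levels. For each interval, the server takes the signs sent for its level at its last period, counting silence as zero. It adds these over all intervals and users, multiplies by $k/\eta$, and clips to $[0,n]$. As before, we may assume $k\ell\le n$.

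For a dyadic interval $I$ of level $i$, put
$$A_u(I)=\sum_{\tau\in I}w_{u,i}[\tau]\,(x_u[\tau]-x_u[\tau-1]).$$
Once a client is at level $i$ during $I$, it keeps its level and weight until $I$ ends. Its anchor is then its value just before the first such period. So in the last period of $I$, we have $A_u(I)=w_hv$ if $h=i$, and $A_u(I)=0$ otherwise. While $c<\kappa$, the scaled report for $I$ therefore has conditional mean $A_u(I)$.

**Utility Guarantee.** There are three sources of error.

*Counter overflow.* Periods with $v\ne0$ use distinct changes, so there are at most $k$ of them. In each, the client sends signs with conditional probability $1/k$. The counter therefore reaches $\kappa$ with probability at most
$$\binom k\kappa k^{-\kappa}\le2^{1-\kappa}\le\frac{\beta}{4n}.$$

*Report noise.* For a fixed $t$, subtract from each scaled report its mean given the entire past, including private states. This gives at most $nL$ martingale differences, each with conditional variance at most $k/\eta^2$ and magnitude at most $2k/\eta$. By Fact 3.2, their sum is $O(\eta^{-1}\sqrt{knL\ell})$ except with probability $\beta/(4d)$.

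*Level sampling.* Let $i(\tau)$ be the level of the interval containing $\tau$ in the decomposition of $[1,t]$. For $s\le t$, define
$$B_{u,s}=\sum_{\tau\le s}\big(w_{u,i(\tau)}[\tau]-1\big)\big(x_u[\tau]-x_u[\tau-1]\big).$$
Then $B_{u,t}=\sum_IA_u(I)-x_u[t]$. A client visits at most $\kappa+1$ levels, so
$$|B_{u,t}|\le2L(\kappa+1)+1\le5\kappa L.$$

Condition as in Lemma A.1 at period $s$. The pairs $(B_{u,s-1},B_{u,s})$ are then independent across users, and the two entries of each pair have equal means. Hence, for every real $\lambda$,
$$\mathbb E\prod_u(1+\lambda B_{u,s})=\mathbb E\prod_u(1+\lambda B_{u,s-1})=\dots=1.$$

Take $s=t$ and $\lambda=\pm\sqrt{\ell/n}/(10\kappa L)$. Using $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, we obtain
$$\mathbb E\exp\Big(\lambda\sum_uB_{u,t}\Big)\le e^{\ell/4}.$$
By Markov's inequality, $|\sum_uB_{u,t}|=O(\kappa L\sqrt{n\ell})$ except with probability $\beta/(4d)$.

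Take a union bound over users for the first source, and over periods for the other two. With probability at least $1-\beta$, every estimate has error $O(\varepsilon^{-1}\kappa L^{3/2}\sqrt{kn\ell})$. ∎
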